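\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\err}[1]{\mathrm{err}(#1)}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Xspl}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\paren}[1]{\left(#1\right)}

\title{A short proof that denoised $1$-NN has the accuracy of $k$-NN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Xue and Kpotufe that a majority vote of \emph{denoised} $1$-NN classifiers, built on small subsamples, converges at the rate of $k$-NN. The proof treats one query and one label at a time, and uses only the inequalities of Chernoff, Hoeffding and Markov. It also gives a stronger bound, in which the VC dimension and the logarithms of the sample sizes no longer appear.
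\end{abstract}

\section{INTRODUCTION}

A $1$-nearest neighbor ($1$-NN) prediction is cheap but inherits the noise of a single label, whereas a $k$-NN prediction averages the noise out and is slower. \citet{XK} reconcile the two by averaging in advance. They draw $I$ subsamples of size $m$ from the $n$ training points, relabel each subsampled point by its $k$-NN prediction, and let the $I$ resulting $1$-NN classifiers vote. Their main theorem says that this classifier, called \emph{subNN}, can match the rate of $k$-NN with $m\ll n$.

Their proof controls a regression estimate at all points of the space at once. It takes five lemmas and three propositions, and relies on Vapnik--Chervonenkis (VC) theory through a relative deviation inequality and Sauer's lemma. Here we prove the theorem from two short lemmas, with no uniform convergence and no regression estimate.

The idea is the following. Suppose that, at a query $x$, label $l$ is less likely than the best label by a \emph{gap} $g$. By smoothness, $l$ still trails by $g/2$ within some distance $3r$ of $x$. If $k$ sample points and one subsample point lie within distance $r$ of $x$, then every label behind the denoised prediction comes from within distance $3r$. So $l$ is exponentially unlikely to be predicted. The excess error is an average of gaps over queries, and therefore this bound only has to be integrated over $x$.

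\subsection*{Detailed Results And Related Work}

Consider $L$ classes, intrinsic dimension $d$, smoothness $\alpha$ and noise margin $\beta$, as defined in Section~\ref{sec:prelim}. Let $\V\ge1$ be the VC dimension of balls and let $0<\delta<1$. Theorem~1 of \citet{XK} states that, with probability at least $1-L\delta$, for some $k\in[n]$ the excess error of subNN is at most
\begin{equation}\label{eq:XK}
C_1\paren{\frac{\V\ln(Ln/\delta)}{n}}^{\alpha(\beta+1)/(2\alpha+d)}
+C_2\paren{\frac{\V\ln(m/\delta)}{m}}^{\alpha(\beta+1)/d},
\end{equation}
where $C_1,C_2$ depend on the distribution. We prove this for an explicit $k$, with both numerators replaced by the smaller quantity $\ln(1/\delta)$.

Two later analyses are closest to ours in subject. \citet{QDC} denoise with a distributed version of $k$-NN and keep the VC argument. \citet{GW} avoid VC theory and logarithmic factors in the case $I=1$, in metric spaces and under a generalized Lipschitz condition. Their bound is asymptotic and in expectation. It also replaces the subsample by an independent sample and assumes that distance ties have probability zero, so it does not contain \eqref{eq:XK}.

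The closest work in method is that of \citet{CD} on binary $k$-NN. From them we take the use of Chernoff's and Hoeffding's inequalities at a fixed query, with a radius adapted to the gap, and the passage to high probability by Fubini's theorem and Markov's inequality. Their high-probability bound concerns disagreement with the Bayes classifier and has an additive term $\delta$; they obtain the exponent $\beta+1$ in expectation. \citet{PS} give multiclass bounds of the same two kinds. Integrating a pointwise exponential bound against the noise condition goes back to \citet{AT}, and splitting the excess error by label appears in \citet{GW}. Finally, we keep two one-line steps of \citet{XK}, both reproved below: the count of votes in their Lemma~2, and the treatment of small gaps in their Proposition~3.

Our contribution is thus an arrangement of known tools. A single ball around the query handles subsampling and denoising together. Markov's inequality is applied only after the noise condition has been used, which avoids both an additive $\delta$ and a factor $\ln n$.

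\medskip
\noindent{\bf Paper outline.} Section~\ref{sec:prelim} recalls the setting, Section~\ref{sec:overview} states the theorem, and Section~\ref{sec:analysis} contains the whole proof.

\section{PRELIMINARIES}\label{sec:prelim}

\subsection{Distributional Assumptions}

The data $(X_j,Y_j)_{j=1}^n$ are independent copies of a pair $(X,Y)$, where $X\in\X\subset\mathbb{R}^D$ has law $P_X$, and $Y\in[L]\doteq\{1,\dots,L\}$ with $L\ge2$. Write $\Xspl\doteq(X_j)_{j=1}^n$ and $\eta_l(x)\doteq\pr{Y=l\mid X=x}$. Let $B(x,r)$ be the closed ball of $\X$ with center $x$ and radius $r$. The assumptions are those of \citet{XK}.

\begin{assumption}[Intrinsic dimension]\label{as:mass}
There are $d\ge1$ and $C_d>0$ such that $P_X(B(x,r))\ge\min\{1,C_dr^d\}$ for all $x\in\X$ and $r>0$.
\end{assumption}

The original statement omits the minimum with $1$. Including it weakens the assumption and makes it meaningful for large $r$.

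\begin{assumption}[Smoothness]\label{as:smooth}
There are $\lambda>0$ and $0<\alpha\le1$ such that $|\eta_l(x)-\eta_l(x')|\le\lambda\|x-x'\|^\alpha$ for all $l\in[L]$ and $x,x'\in\X$.
\end{assumption}

\begin{assumption}[Noise condition]\label{as:noise}
Let $\Delta(x)$ be the difference between the two largest of $\eta_1(x),\dots,\eta_L(x)$. There are $\beta,C_\beta>0$ such that $\pr{\Delta(X)\le t}\le C_\beta t^\beta$ for all $t>0$.
\end{assumption}

Taking $t=1$ shows that $C_\beta\ge1$.

\subsection{Classification Procedure}

Let $\err{h}\doteq\pr{h(X)\ne Y}$, and let the Bayes classifier $h^*(x)$ be a maximizer of $\eta_l(x)$ over $l$. Define the \emph{gap} of label $l$ at $x$ by $g_l(x)\doteq\eta_{h^*(x)}(x)-\eta_l(x)$. A gap is either $0$ or at least $\Delta(x)$. Since $\err{h}=1-\E\,\eta_{h(X)}(X)$,
\begin{equation}\label{eq:excess}
\err{h}-\err{h^*}=\int g_{h(x)}(x)\,P_X(dx).
\end{equation}

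\begin{definition}[Denoised $1$-NN]
Form a subsample of $\Xspl$ by drawing $m\le n$ indices uniformly from $[n]$, without replacement and independently of the data. Given a query $x$, let $x'$ be its nearest neighbor in the subsample. Then $\hat h(x)$ is a most frequent label among the $k$ nearest neighbors of $x'$ in $\Xspl$.
\end{definition}

\begin{definition}[subNN]
Build denoised $1$-NN classifiers $\hat h_1,\dots,\hat h_I$ from $I$ independently drawn index sets. Then $\bar h(x)$ is a most frequent label among $\hat h_1(x),\dots,\hat h_I(x)$.
\end{definition}

Ties are broken by any measurable rule. As usual, the rule for ties in distance does not look at the labels.

\section{OVERVIEW OF RESULTS}\label{sec:overview}

\begin{theorem}\label{theo:main}
Suppose Assumptions \ref{as:mass}--\ref{as:noise} hold. Let $0<\delta<1$, $1\le m\le n$ and $I\ge1$, and set
\[
u\doteq\ln(1/\delta),\qquad
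k\doteq\min\left\{n,\ \left\lceil u^{d/(2\alpha+d)}\,n^{2\alpha/(2\alpha+d)}\right\rceil\right\}.
\]
Then, with probability at least $1-L\delta$ over the data and the subsamples,
\[
\err{\bar h}-\err{h^*}\le
C\paren{\frac un}^{\alpha(\beta+1)/(2\alpha+d)}+C\paren{\frac um}^{\alpha(\beta+1)/d},
\]
where $C$ depends only on $\alpha,\beta,\lambda,d,C_d$ and $C_\beta$.
\end{theorem}

Since $u\le\V\ln(m/\delta)\le\V\ln(Ln/\delta)$, this gives \eqref{eq:XK} with $C_1=C_2=C$. The probability is the same, and there is no further restriction on $n,m,I$ or $\delta$.

The second term is at most the first once $m/n\ge(u/n)^{2\alpha/(2\alpha+d)}$. At a fixed confidence level, subsamples of size of order $n^{d/(2\alpha+d)}$ therefore give the $k$-NN rate $n^{-\alpha(\beta+1)/(2\alpha+d)}$, with no logarithmic loss.

\section{ANALYSIS}\label{sec:analysis}

Lemma~\ref{lem:one} bounds the chance that one submodel predicts a given wrong label at a given query. Lemma~\ref{lem:vote} inserts the value of $k$ and passes to the vote. The theorem then follows by integration.

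\subsection{Supporting Results}

Besides Markov's inequality, we use two textbook bounds.
\begin{itemize}
\item \emph{Chernoff} \citep[Theorem 4.5]{MU}. If $N$ is binomial with mean at least $\mu>0$, then $\pr{N\le\mu/2}\le e^{-\mu/8}$.
\item \emph{Hoeffding} \citep[Theorem 2]{H}. If $W_1,\dots,W_k\in[-1,1]$ are independent and each has mean at least $\gamma>0$, then $\pr{W_1+\dots+W_k\le0}\le e^{-k\gamma^2/2}$.
\end{itemize}

\begin{lemma}[One query, one label]\label{lem:one}
Fix $x\in\X$ and a label $l$ with gap $g\doteq g_l(x)>0$. Let $r\doteq(g/(12\lambda))^{1/\alpha}$ and $p\doteq C_dr^d$. For any $k\in[n]$ with $k-1\le np/2$,
\[
\mathbb{P}\big(\hat h(x)=l\big)\le e^{-np/8}+e^{-mp/2}+e^{-kg^2/8}.
\]
\end{lemma}

\begin{proof}
Let $G$ be the event that $B(x,r)$ contains at least $k$ sample points and at least one subsample point. If $p\ge1$, the ball has full mass and $G$ holds almost surely. Otherwise the number $N$ of sample points in the ball is binomial with mean at least $np$, so $\pr{N\le np/2}\le e^{-np/8}$. Given a sample with $N>np/2$, we have $N\ge k$, and the subsample misses the ball with probability at most $(1-N/n)^m\le e^{-mp/2}$. Hence $\pr{G^c}\le e^{-np/8}+e^{-mp/2}$.

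Now condition on $\Xspl$ and the subsample indices, and suppose that $G$ holds. This fixes the nearest subsample point $x'$ of $x$ and the index set $J$ of the $k$ nearest neighbors of $x'$. The labels $Y_j$ remain independent, with laws $\eta(X_j)$. As $\|x'-x\|\le r$, the ball $B(x',2r)\supset B(x,r)$ contains at least $k$ sample points. So $X_j\in B(x',2r)\subset B(x,3r)$ for all $j\in J$. By smoothness, for $j\in J$ the variable $W_j\doteq\ind{Y_j=h^*(x)}-\ind{Y_j=l}$ has mean
\[
\eta_{h^*(x)}(X_j)-\eta_l(X_j)\ \ge\ g-2\lambda(3r)^\alpha\ \ge\ g-6\lambda r^\alpha\ =\ g/2.
\]
The prediction $\hat h(x)=l$ requires $\sum_{j\in J}W_j\le0$. By Hoeffding's inequality, this has conditional probability at most $e^{-kg^2/8}$.
\end{proof}

\subsection{SubNN Convergence}

From here on, $u$ and $k$ are as in Theorem~\ref{theo:main}. We separate small gaps from large ones at the level $\phi\doteq A\epsilon$, where
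\[
\epsilon\doteq\max\left\{(u/n)^{\alpha/(2\alpha+d)},\ (u/m)^{\alpha/d}\right\},
\qquad
A\doteq\max\left\{8,\ 12\lambda\,(64/C_d)^{\alpha/d}\right\}.
\]

\begin{lemma}[Large gaps rarely win the vote]\label{lem:vote}
Suppose $\delta\le1/L$ and $u\le n$. For all $x\in\X$ and $l\in[L]$ with $g_l(x)>\phi$,
\[
g_l(x)\,\pr{\bar h(x)=l}\le\delta\,\phi\,e^{-\Delta(x)/\phi}.
\]
\end{lemma}

\begin{proof}
Since $u\le n$, we have $k=\lceil u^{d/(2\alpha+d)}n^{2\alpha/(2\alpha+d)}\rceil$, and the definition of $\epsilon$ gives
\[
n\epsilon^{d/\alpha}\ge k-1,\qquad m\epsilon^{d/\alpha}\ge u,\qquad k\epsilon^2\ge u.
\]
Write $g=g_l(x)=t\phi$ with $t>1$, and let $p$ be as in Lemma~\ref{lem:one}. By the choice of $A$, and because $d/\alpha\ge1$, we have $p\ge64t\epsilon^{d/\alpha}$ and $g^2\ge64t\epsilon^2$. Therefore
\[
np/2\ge k-1,\qquad np\ge mp\ge64tu,\qquad kg^2\ge64tu.
\]
So Lemma~\ref{lem:one} applies, and each of its three terms is at most $e^{-8tu}=\delta^{8t}$. A winning label gets at least $I/L$ votes, so Markov's inequality gives
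\[
\pr{\bar h(x)=l}\le\frac LI\sum_{i=1}^I\mathbb{P}\big(\hat h_i(x)=l\big)\le3L\delta^{8t}.
\]
As $\delta\le1/L\le1/2$, we have $3L\delta^{4t}\le3\delta^3\le\delta$ and $t\delta^{4t}\le te^{-2t}\le e^{-t}$. Multiplying these yields $g\,\pr{\bar h(x)=l}\le\delta\phi e^{-t}$, and $t=g/\phi\ge\Delta(x)/\phi$.
\end{proof}

\subsection{Proof Of Theorem \ref{theo:main}}

\begin{proof}
Let $M\doteq C_\beta\phi^{\beta+1}$ and $c\doteq\int_0^\infty s^\beta e^{-s}\,ds$. We show that the excess error is at most $(1+c)M$ with probability at least $1-L\delta$. This proves the theorem with $C=(1+c)C_\beta A^{\beta+1}$. The claim is empty if $\delta>1/L$, and trivial if $u>n$, since then $M\ge1$. So we may use Lemma~\ref{lem:vote}.

Split the integral \eqref{eq:excess} for $\bar h$ according to the size of the gap. A gap in $(0,\phi]$ can occur only where $\Delta(x)\le\phi$, so these gaps contribute at most $\phi\,\pr{\Delta(X)\le\phi}\le M$. Let $Z\ge0$ be the contribution of the gaps above $\phi$. By Fubini's theorem, Lemma~\ref{lem:vote} and Assumption~\ref{as:noise},
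\begin{align*}
\E Z&=\int\sum_{l:\,g_l(x)>\phi}g_l(x)\,\pr{\bar h(x)=l}\,P_X(dx)\\
&\le L\delta\phi\;\E\,e^{-\Delta(X)/\phi}
=L\delta\phi\int_0^\infty\pr{\Delta(X)\le s\phi}e^{-s}\,ds
\ \le\ L\delta\cdot cM.
\end{align*}
By Markov's inequality, $Z\le cM$ with probability at least $1-L\delta$.
\end{proof}

\noindent\emph{Remark.} The only geometric fact used is the triangle inequality, so the theorem holds in any separable metric space. The proof is also unchanged if indices are drawn with replacement, or if the $I$ index sets depend on one another, as the blocks of a random partition do.

\paragraph{Conclusion.} The guarantee for subNN follows from one tail bound at a fixed query. The uniform regression bounds that \citet{XK} establish along the way are of separate interest and are not recovered here, but the classification theorem does not need them.

\end{document}
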